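# An Inverse-Weight Sampling Method for Doubly-regularized Spectral Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-regularized spectral risk minimization (SRM) combines a distribution shift regularization (DSR) on the sample weights with a non-differentiable regularization (NDR) on the parameters. Existing stochastic methods converge linearly only when the DSR smooths the objective, and their guarantees degrade as the shift cost vanishes. We give a method, IWS-SRM, whose linear rate depends on neither the shift cost nor a Lipschitz constant of the losses. It queries each sample with probability inversely proportional to a clipped average of its recent weights. For $n$ samples, condition number $\kappa$ and spectrum $\sigma$, it needs $\mathcal O((\sum_i\sigma_n/\sigma_i+n\sqrt{\sigma_n\kappa})\ln(\kappa/\varepsilon))$ queries. For exponential spectra and extremiles of order below two, this is the complexity of accelerated empirical risk minimization (ERM), even with no DSR. A lower bound for all randomized algorithms shows that this is optimal when $\kappa\geqslant n$, and optimal up to a logarithm otherwise.

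## 1 Introduction

Distributionally robust optimization minimizes the loss under the least favorable reweighting of the training set. In SRM, the weights range over the convex hull $\mathcal P(\sigma)$ of the permutations of a probability vector $\sigma_1\leqslant\cdots\leqslant\sigma_n$. Examples include the conditional value-at-risk (CVaR), the extremile and the exponential spectral risk measure (ESRM). The **doubly-regularized SRM model** of Anonymous (n.d.) is

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\max_{q\in\mathcal P(\sigma)}\Big\{\sum_{i=1}^nq_i\ell_i(w)-\nu D(q\|1_n/n)\Big\}+g(w)\Big\}.\tag{1}$$

Each $\ell_i$ is $\mu$-strongly convex and $L$-smooth, $\nu D$ is the DSR, and $g$ is a convex NDR. We write $\kappa=L/\mu$. A **query** returns $(\ell_i(w),\nabla\ell_i(w))$ for one pair $(i,w)$.

The main theorem of that paper asserts that its method, PSG-SRM, converges in $\mathcal O(n\ln(Cn/\varepsilon))$ iterations. It assumes $\nu>0$ and $G$-Lipschitz losses. Its proof takes $n$ sufficiently large, and $C$ grows with $G$ and $1/\nu$.

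Two obstacles separate such results from the $\mathcal O((n+\sqrt{n\kappa})\ln(1/\varepsilon))$ complexity of ERM. First, the worst-case weights depend on all $n$ losses, and at $\nu=0$ an arbitrarily small error in the losses can change them completely. Second, momentum amplifies the resulting bias. The **contributions** of this paper are the following.

**1.** For every spectrum, every $\nu\geqslant0$ and every convex NDR, we prove a contraction by $1-1/N$ per iteration, with at most one query per iteration (Theorem 1). Here

$$N=8\sum_{i=1}^n\min\Big\{\frac{\sigma_n}{\sigma_i},\sqrt{n\sigma_n\kappa}\Big\}+8n\sqrt{\sigma_n\kappa},\tag{2}$$

with $\sigma_n/0=\infty$. The losses need not be Lipschitz, and they may be tied at the optimum.

**2.** We deduce the ERM complexity for every spectrum with $\sum_i\sigma_n/\sigma_i=\mathcal O(n)$. This improves the best $\nu$-independent linear rate known to us by a factor $\min\{\sqrt n,\sqrt\kappa\}$.

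**3.** We prove a lower bound for every spectrum and every DSR (Theorem 2). It matches our upper bound on this class when $\kappa\geqslant n$.

Table 1: Queries to reach tolerance $\varepsilon$, up to constants, for $n\sigma_n=\mathcal O(1)$ and the $\chi^2$ DSR. Here $\delta=G^2/(\mu\nu)$, and problem constants inside logarithms are omitted.

| Method | Shift cost | Queries |
|---|---|---|
| PROSPECT (Mehta et al., 2024a) | $\nu\gtrsim G^2/\mu$ | $(n+\kappa)\ln(1/\varepsilon)$ |
| DRAGO (Mehta et al., 2024b) | $\nu>0$ | $(n+\kappa+n\sqrt\delta)\ln(1/\varepsilon)$ |
| PSG-SRM, as stated | $\nu>0$ | $n\ln(n/\varepsilon)$, for large $n$ |
| SOREL (Ge & Jiang, 2025) | $\nu=0$ | sublinear, $\tilde{\mathcal O}(\varepsilon^{-1/2})$ in $\varepsilon$ |
| DRAO (Lan & Zhang, 2023) | $\nu\geqslant0$ | $n\sqrt\kappa\ln(1/\varepsilon)$ |
| **IWS-SRM**, if $\sum_i\sigma_n/\sigma_i=\mathcal O(n)$ | $\nu\geqslant0$ | $(n+\sqrt{n\kappa})\ln(1/\varepsilon)$ |

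The improvement is in queries. Like DRAO, our method solves a convex model built from stored data in each iteration, which takes more arithmetic than an iteration of PSG-SRM.

## 2 Preliminaries and Related Works

### 2.1 Bias and Variance Reduction

PROSPECT, DRAGO and PSG-SRM estimate the weights from a table of old losses. They rely on the strong concavity supplied by the DSR, which is how $\delta$ enters.

We use no result from the analysis of PSG-SRM. Its equation (53) identifies the table weights with the exact weights. Its inequality (71) has the factor $1-\mu/2$ where the preceding step yields $1-\eta\mu$.

### 2.2 Accelerated Incremental Methods

For fixed uniform weights, Katyusha (Allen-Zhu, 2018) and random gradient extrapolation (Lan & Zhou, 2018) attain the ERM complexity. Lower bounds are due to Woodworth & Srebro (2016) and, for $n\gg\kappa$, to Hannah et al. (2018).

Our method borrows per-sample averaged points and gradient extrapolation from Lan & Zhou. It stores one model per sample, as in Mairal (2015), and uses proximal terms around past iterates, as in DRAGO.

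### 2.3 Prox-linear Approach

Nesterov (2004, Section 2.3) and Lan & Zhang (2023) linearize the losses and keep the maximization exact. This removes $\nu$ and $G$ from the rate, at the price of $n$ queries per iteration. We use their subproblem, and we follow Lan & Zhang in weighting Bregman divergences by the optimal weights. The ratios $\sigma_n/\sigma_i$ play a role similar to the relative condition number of Lu et al. (2018).

Ball-acceleration methods for the maximum loss and for divergence balls (Carmon et al., 2021; Carmon & Hausler, 2022) also save data passes, with bounds polynomial in $1/\varepsilon$.

The new ingredient here is the sampling rule, together with a Lyapunov function whose weights change with it.

## 3 Methodology

### 3.1 Setting

We assume that $g$ is proper, closed and convex, and that $D(q):=D(q\|1_n/n)$ is nonnegative, continuous and convex on $\mathcal P(\sigma)$. For the upper bound we allow the maximum in (1) to range over any compact convex set $\mathcal Q$ with $1_n/n\in\mathcal Q\subseteq\mathcal P(\sigma)$.

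Put $h_i=\ell_i-\frac\mu2\|\cdot\|^2$ and $\psi=g+\frac\mu2\|\cdot\|^2$. Since the weights sum to one,

$$F(w)=\max_{q\in\mathcal Q}\{q^\top h(w)-\nu D(q)+\psi(w)\}.$$

Strong convexity in $w$ and compactness of $\mathcal Q$ give a saddle point $(w^*,q^*)$. Each $h_i$ is convex and $(L-\mu)$-smooth. Its Bregman divergence $B_i(a,b)=h_i(a)-h_i(b)-\langle\nabla h_i(b),a-b\rangle$ therefore satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\frac1{2L}\|\nabla h_i(a)-\nabla h_i(b)\|^2\leqslant B_i(a,b)\leqslant\frac{L-\mu}2\|a-b\|^2.\tag{3}$$

The parameters of the method are

$$\theta=\sigma_n,\qquad\bar\rho=\sqrt{\theta/\kappa},\qquad\underline\rho=\bar\rho/\sqrt n,\qquad\Lambda=4\theta/\underline\rho=4\sqrt{n\theta\kappa},$$

and $\tau=1/N$, where $N$ is any number satisfying

$$N\geqslant8\max_{q\in\mathcal Q}\sum_{i=1}^n\varphi(q_i),\qquad\varphi(a):=\frac{\theta}{\min\{a,\bar\rho\}+\underline\rho}.\tag{4}$$

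### 3.2 Inverse-Weight Sampling for Spectral Risk Minimization

For each sample the method stores a weight $\rho_i$, points $x_i,u_i,z_i$, and the tangent

$$m_i(w)=h_i(z_i)+\langle\nabla h_i(z_i),w-z_i\rangle.$$

---

**Algorithm 1:** IWS-SRM

**Require:** $w^{(0)}$. Set $v=x_i=u_i=z_i=w^{(0)}$ and $\rho_i=\min\{1/n,\bar\rho\}$. Query every sample at $w^{(0)}$.

For $t=0,\dots,T-1$:

1. Set $s_i=4\theta/\max\{\rho_i,\underline\rho\}$ and $\pi_i=\tau s_i$ for all $i$.
2. Compute a saddle point $(w,q)\in\mathbb R^d\times\mathcal Q$ of
$$q^\top m(w)-\nu D(q)+\psi(w)+\frac{\mu(N-1)}2\|w-v\|^2+\frac\mu{2n}\sum_i(s_i-1)\|w-u_i\|^2.$$
3. Replace every $\rho_i$ by $\rho_i^+=(1-\tau)\rho_i+\tau\min\{q_i,\bar\rho\}$.
4. Draw one index, equal to $i$ with probability $\pi_i$. With the remaining probability draw none, set $v\leftarrow w$, and end the iteration.
5. For the drawn $i$, set $x_i^+=x_i+(w-x_i)/s_i$ and $z_i^+=x_i^++(w-x_i^+)/\Lambda$. Query sample $i$ at $z_i^+$.
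6. Set $v\leftarrow w-\frac{\rho_i^+}\mu\big(\nabla h_i(z_i^+)-\nabla h_i(z_i)\big)$ and $(x_i,u_i,z_i)\leftarrow(x_i^+,w,z_i^+)$.

**Ensure:** $v^{(T)}$.

---

Throughout the run, $z_i=x_i+(u_i-x_i)/\Lambda$. In the analysis, $x_i^+,z_i^+,m_i^+$ denote the values that entry $i$ would take if drawn. The symbol $\mathbb E_t$ denotes expectation over the draw in iteration $t$.

The sampling rule addresses a mismatch. The error in sample $i$ is charged at the unknown weight $q_i^*$, which can be as large as $\theta$. The extrapolation in step 6 can use only the weight $\rho_i$ that the sample has accumulated. Refreshing the sample more often, in proportionally shorter steps, multiplies the effect of this extrapolation by $s_i\approx\theta/\rho_i$. The first lemma shows that these rates are affordable.

**Lemma 1** (Sampling Rates)**.** *In every iteration, $\sum_i\pi_i\leqslant1$ and*

$$4\leqslant s_i\leqslant\Lambda,\qquad\kappa\rho_i^+\leqslant s_i/4,\qquad\rho_i^+s_i\leqslant5\theta.$$

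*If $s_i<\Lambda$, then also $\rho_i^+s_i\geqslant3\theta$.*

See Appendix A.1. The next lemma compares the gain from a refresh with the error that the refresh exposes.

**Lemma 2** (One Refresh)**.** *Let $b_i=B_i(z_i^+,z_i)$ and $e_i=\frac L{2\Lambda^2}\|w-u_i\|^2$. Then*

$$m_i^+(w)-m_i(w)\geqslant s_i(b_i-e_i),\qquad B_i(x_i^+,z_i)\leqslant\mathbb 1\{s_i<\Lambda\}\,b_i+e_i.$$

See Appendix A.2. The DSR and the NDR enter the analysis only through the following lemma, and neither appears in its conclusion. Let $m_i^*$ be the tangent of $h_i$ at $w^*$, and let $S=\frac\mu{2n}\sum_i\|u_i-w^*\|^2$.

**Lemma 3** (Descent Property of the Model Step)**.**

$$\begin{aligned}\frac\mu2\|w-w^*\|^2+\mathbb E_t[S^{(t+1)}]\leqslant{}&(1-\tau)\Big(\frac\mu2\|v-w^*\|^2+S^{(t)}\Big)-\tau\sum_iq_i^*(m_i-m_i^*)(w)\\&-\tau\sum_iq_iB_i(w^*,z_i)-\frac{3\mu}{8n}\sum_i\pi_i\|w-u_i\|^2.\end{aligned}$$

See Appendix A.3.

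### 3.3 Convergence Analysis and Computational Cost

**Theorem 1** (Convergence Theorem)**.** *Let $V^{(t)}$ be the value, at the start of iteration $t$, of the Lyapunov function*

$$V=\frac\mu2\|v-w^*\|^2+S+\sum_iq_i^*B_i(x_i,w^*)+\sum_i\rho_iB_i(w^*,z_i).$$

*For every $\nu\geqslant0$ and every $N$ satisfying (4),*

$$\mathbb E_t[V^{(t+1)}]\leqslant\Big(1-\frac1N\Big)V^{(t)},\qquad\mathbb E\|v^{(t)}-w^*\|^2\leqslant2\kappa\Big(1-\frac1N\Big)^t\|w^{(0)}-w^*\|^2.\tag{5}$$

*The value (2) always satisfies (4). Hence, if $\|w^{(0)}-w^*\|\leqslant R$, expected squared distance $\varepsilon\leqslant R^2$ is reached with at most $n+\lceil N\ln(2\kappa R^2/\varepsilon)\rceil$ queries. Another $n$ queries give a point $\hat w$ with $\mathbb E[F(\hat w)]-F(w^*)\leqslant L\varepsilon/2$.*

See Appendix A.4. The method uses $\mathcal O(nd)$ memory. Step 2 makes no queries, and we assume that it is solved exactly.

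For the lower bound, take $\mathcal Q=\mathcal P(\sigma)$. An algorithm may choose indices and query points adaptively, anywhere in $\mathbb R^d$, with unlimited computation. Let $\theta_K$ be the mean of the $\min\{K,n\}$ largest entries of $\sigma$.

**Theorem 2** (Lower Bound)**.** *Fix $\sigma$, $\nu\geqslant0$, $D$, $\mu>0$, $\kappa\geqslant6$ and an integer $K\geqslant1$. There are a dimension, a radius $R$, a weighted $\ell_1$ regularizer $g$, and a finite family of instances of (1) with $\|w^*\|\leqslant R$ such that the following holds. Every randomized algorithm making at most $nK/16$ queries has, on some instance in the family,*

$$\mathbb E\|\hat w-w^*\|^2\geqslant\frac{R^2}{100}\exp\Big(-4(K-1)\operatorname{arsinh}\frac2{\sqrt{\theta_K\kappa}}\Big).$$

See Appendix A.5. The two theorems combine as follows.

**Corollary 1** (Optimality)**.** *Let $\sum_i\sigma_n/\sigma_i=\mathcal O(n)$, $\kappa\geqslant6$ and $R^2/\varepsilon\geqslant\max\{\kappa,e^{10}\}$. For every $\nu\geqslant0$, IWS-SRM needs*

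$$\mathcal O\big((n+\sqrt{n\kappa})\ln(R^2/\varepsilon)\big)$$

*queries. For a given ratio $R^2/\varepsilon$, no algorithm improves this worst-case bound by more than a factor $\mathcal O(\ln(2+n/\kappa))$.*

The DSR can itself keep the optimal weights away from zero. In that case the ERM complexity extends to CVaR at any fixed level.

**Corollary 2** (Spectra with Zero Entries)**.** *Let $D(q)=n\|q-1_n/n\|^2$ and $\nu>0$. Suppose that $\nu\geqslant\frac1n\sum_i\ell_i(w^*)-\min_i\ell_i(w^*)$. Then IWS-SRM with $\mathcal Q=\{q\in\mathcal P(\sigma):q\geqslant1_n/(2n)\}$ satisfies (5) for the solution of (1), with $N=16n^2\sigma_n+8n\sqrt{\sigma_n\kappa}$.*

Both corollaries are proved in Appendix A.6.

## 4 Examples

Table 2 evaluates (2) for the three families of spectra used with PSG-SRM, and for a mixture. The calculations are in Appendix A.6. We report no numerical experiments.

Table 2: Upper bounds on $N$, up to constants depending on $\varsigma$ or $b$. All hold for every $\nu\geqslant0$.

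| Spectrum | $N$ |
|---|---|
| $\varsigma$-ESRM | $n+\sqrt{n\kappa}$ |
| $b$-extremile, $1\leqslant b<2$ | $n+\sqrt{n\kappa}$ |
| $2$-extremile | $n\ln(2\min\{n,\kappa\})+\sqrt{n\kappa}$ |
| $b$-extremile, $b>2$ | $n\kappa^{(b-2)/(2b-2)}+\sqrt{n\kappa}$ |
| $\lambda\cdot$mean $+\,(1-\lambda)\cdot p$-CVaR | $n/(\lambda p)+\sqrt{n\kappa/p}$ |
| $p$-CVaR | $n\sqrt{\kappa/p}$ |

At $\kappa=n$, the ESRM needs a constant number of data passes per digit of accuracy, and the $2$-extremile needs $\mathcal O(\ln n)$. The DRAO bound is of order $\sqrt n$ passes.

## 5 Conclusion and Discussion

When the inverse weights of the spectrum have a small sum, doubly-regularized SRM has the query complexity of ERM, with no condition on the shift cost.

Two questions remain open here. For pure CVaR at small $\nu$, our bound does not improve on $n\sqrt\kappa$, and we have not shown that the first term of (2) is necessary. We also do not know how far the arithmetic cost of step 2 can be reduced.

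## References

- Allen-Zhu, Z. (2018). Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*.
- Anonymous (n.d.). A proximal stochastic gradient method for doubly-regularized spectral risk minimization. Manuscript.
- Carmon, Y., Duchi, J., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Carmon, Y., & Hausler, D. (2022). Distributionally robust optimization via ball oracle acceleration. *NeurIPS*.
- Carmon, Y., Jambulapati, A., Jin, Y., & Sidford, A. (2021). Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778.
- Ge, Y., & Jiang, R. (2025). SOREL: A stochastic algorithm for spectral risks minimization. *ICLR*.
- Hannah, R., Liu, Y., O'Connor, D., & Yin, W. (2018). Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*.
- Lan, G., & Zhang, Z. (2023). Optimal methods for convex risk-averse distributed optimization. *SIAM J. Optim.* arXiv:2203.05117.
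- Lan, G., & Zhou, Y. (2018). Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*
- Lu, H., Freund, R., & Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*
- Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*
- Mehta, R., Roulet, V., Pillutla, K., & Harchaoui, Z. (2024a). Distributionally robust optimization with bias and variance reduction. arXiv:2310.13863.
- Mehta, R., Diakonikolas, J., & Harchaoui, Z. (2024b). Drago: Primal-dual coupled variance reduction for faster distributionally robust optimization. arXiv:2403.10763.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

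# A Theoretical Details

## A.1 Proof of Lemma 1

The vector $\rho$ is always a convex combination of vectors $(\min\{q_i,\bar\rho\})_i$ with $q\in\mathcal Q$. Convexity of $a\mapsto1/(a+\underline\rho)$ and (4) give

$$\sum_is_i\leqslant8\sum_i\frac\theta{\rho_i+\underline\rho}\leqslant N.$$

Thus $\sum_i\pi_i\leqslant1$.

Entries of vectors in $\mathcal Q$ are at most $\theta$, and $n\theta\kappa\geqslant1$. Hence $\rho_i$, $\rho_i^+$ and $\underline\rho$ are all at most $\min\{\theta,\bar\rho\}$. This yields

$$4\max\{1,\sqrt{\theta\kappa}\}\leqslant s_i\leqslant\Lambda,\qquad\kappa\rho_i^+\leqslant\sqrt{\theta\kappa}\leqslant s_i/4.$$

In particular $\tau\leqslant1/4$. Next, $\rho_i^+s_i\leqslant\rho_is_i+\pi_i\theta\leqslant5\theta$. Finally, $s_i<\Lambda$ implies $\rho_is_i=4\theta$, and then $\rho_i^+s_i\geqslant(1-\tau)4\theta\geqslant3\theta$. $\square$

## A.2 Proof of Lemma 2

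Drop the index $i$. Put $a=1/\Lambda$, $c=1/s$, $r=a(w-u)$ and $\Delta=\nabla h(z^+)-\nabla h(z)$, so that $e=\frac L2\|r\|^2$. The updates give

$$z^+-z=(1-a)c(w-x)+r,\qquad x^+-z=(c-a)(w-x)+r,\tag{6}$$

$$w-z^+=(1-a)(1-c)(w-x)=(s-1)(z^+-z-r).$$

The affine function $m^+-m$ has gradient $\Delta$ and equals $b$ at $z^+$. Also $\langle\Delta,z^+-z\rangle=b+B(z,z^+)$. Therefore

$$m^+(w)-m(w)=sb+(s-1)\big(B(z,z^+)-\langle\Delta,r\rangle\big).$$

By (3), the last bracket is at least $\|\Delta\|^2/(2L)-\langle\Delta,r\rangle\geqslant-e$. This proves the first inequality.

For the second, let $\beta=\frac{c-a}{(1-a)c}$. Then $\beta\in[0,1]$, and $\beta=0$ when $s=\Lambda$. By (6), $x^+=\beta z^++(1-\beta)(z+r)$. Convexity of $B(\cdot,z)$ and (3) give $B(x^+,z)\leqslant\beta b+e$. $\square$

## A.3 Proof of Lemma 3

Let $\xi=\mu(N-1)(w-v)+\frac\mu n\sum_i(s_i-1)(w-u_i)$. The primal optimality conditions are

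$$-\xi-\sum_iq_i\nabla m_i\in\partial\psi(w),\qquad-\sum_iq_i^*\nabla m_i^*\in\partial\psi(w^*).$$

Since $\partial\psi$ is $\mu$-strongly monotone,

$$q^\top(m(w)-m(w^*))-q^{*\top}(m^*(w)-h(w^*))+\langle\xi,w-w^*\rangle+\mu\|w-w^*\|^2\leqslant0.\tag{7}$$

The dual optimality conditions give

$$q^\top m(w)-\nu D(q)\geqslant q^{*\top}m(w)-\nu D(q^*),$$

$$q^{*\top}h(w^*)-\nu D(q^*)\geqslant q^\top h(w^*)-\nu D(q).$$

Their sum is $q^\top m(w)\geqslant q^{*\top}m(w)+(q-q^*)^\top h(w^*)$. Insert this into (7) and use $h_i(w^*)-m_i(w^*)=B_i(w^*,z_i)$ to obtain

$$\langle\xi,w-w^*\rangle+\mu\|w-w^*\|^2\leqslant-\sum_iq_i^*(m_i-m_i^*)(w)-\sum_iq_iB_i(w^*,z_i).\tag{8}$$

Write $A(y)=\frac\mu2\|y-w^*\|^2$. Then $\mu\langle w-y,w-w^*\rangle=A(w)-A(y)+\frac\mu2\|w-y\|^2$. So $\tau$ times the left side of (8) is at least

$$2\tau A(w)+(1-\tau)(A(w)-A(v))+\frac1n\sum_i(\pi_i-\tau)\Big(A(w)-A(u_i)+\frac\mu2\|w-u_i\|^2\Big).$$

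Because $\mathbb E_t[S^{(t+1)}]=\frac1n\sum_i[(1-\pi_i)A(u_i)+\pi_iA(w)]$, this expression equals

$$A(w)+\mathbb E_t[S^{(t+1)}]-(1-\tau)(A(v)+S^{(t)})+\frac\mu{2n}\sum_i(\pi_i-\tau)\|w-u_i\|^2.$$

The claim follows from $\pi_i-\tau\geqslant\frac34\pi_i$, which holds since $s_i\geqslant4$. $\square$

## A.4 Proof of Theorem 1

**The terms weighted by $q^*$.** The function $m_i-m_i^*$ is affine and lies below $B_i(\cdot,w^*)=h_i-m_i^*$. Hence

$$\begin{aligned}B_i(x_i^+,w^*)&=(m_i-m_i^*)(x_i^+)+B_i(x_i^+,z_i)\\&\leqslant\Big(1-\frac1{s_i}\Big)B_i(x_i,w^*)+\frac1{s_i}(m_i-m_i^*)(w)+B_i(x_i^+,z_i).\end{aligned}$$

Entry $i$ changes with probability $\pi_i=\tau s_i$, and $q_i^*\leqslant\theta$. Thus

$$\begin{aligned}\mathbb E_t\sum_iq_i^*B_i(x_i^{(t+1)},w^*)\leqslant{}&(1-\tau)\sum_iq_i^*B_i(x_i,w^*)\\&+\tau\sum_iq_i^*(m_i-m_i^*)(w)+\theta\sum_i\pi_iB_i(x_i^+,z_i).\end{aligned}\tag{9}$$

**The terms weighted by $\rho$.** Let $\Delta_i=\nabla h_i(z_i^+)-\nabla h_i(z_i)$ and $\Gamma_i=m_i^+(w)-m_i(w)$. If $i$ is drawn, then

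$$B_i(w^*,z_i^+)-B_i(w^*,z_i)=-(m_i^+-m_i)(w^*)=\langle\Delta_i,w-w^*\rangle-\Gamma_i.$$

In the same event, step 6 and (3) give

$$\frac\mu2\|v^{(t+1)}-w^*\|^2\leqslant\frac\mu2\|w-w^*\|^2-\rho_i^+\langle\Delta_i,w-w^*\rangle+\kappa(\rho_i^+)^2b_i.$$

Multiply the first relation by $\rho_i^+$ and add the second. The inner products cancel. The vector $\rho^+$ does not depend on the draw, and $\rho_i^+\leqslant(1-\tau)\rho_i+\tau q_i$. Therefore

$$\begin{aligned}&\mathbb E_t\Big[\frac\mu2\|v^{(t+1)}-w^*\|^2+\sum_i\rho_i^+B_i(w^*,z_i^{(t+1)})\Big]\\&\quad\leqslant\frac\mu2\|w-w^*\|^2+\sum_i\big((1-\tau)\rho_i+\tau q_i\big)B_i(w^*,z_i)+\sum_i\pi_i\big(\kappa(\rho_i^+)^2b_i-\rho_i^+\Gamma_i\big).\end{aligned}\tag{10}$$

**Contraction.** Adding (9), (10) and Lemma 3 yields $\mathbb E_t[V^{(t+1)}]\leqslant(1-\tau)V^{(t)}+\sum_i\pi_iC_i$, where

$$C_i=\theta B_i(x_i^+,z_i)-\rho_i^+\Gamma_i+\kappa(\rho_i^+)^2b_i-\frac{3\mu}{8n}\|w-u_i\|^2.$$

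By Lemmas 1 and 2,

$$C_i\leqslant\Big(\theta\,\mathbb 1\{s_i<\Lambda\}-\frac34\rho_i^+s_i\Big)b_i+6\theta e_i-\frac{3\mu}{8n}\|w-u_i\|^2.$$

The coefficient of $b_i$ is nonpositive by the last assertion of Lemma 1. Moreover $6\theta e_i=\frac{3\mu}{16n}\|w-u_i\|^2$. So $C_i\leqslant0$, which proves the first part of (5).

All terms of $V$ are nonnegative. By (3) and $\sum_i\rho_i\leqslant1$, we have $V^{(0)}\leqslant L\|w^{(0)}-w^*\|^2$. The second part of (5) follows.

**The value of $N$.** The function $\varphi$ is the maximum of a convex function and a constant, so it is convex. The symmetric convex function $\sum_i\varphi(q_i)$ is therefore maximized over $\mathcal P(\sigma)$ at $\sigma$. Since $\varphi(a)\leqslant\min\{\theta/a,\sqrt{n\theta\kappa}\}+\sqrt{\theta\kappa}$, the value (2) satisfies (4).

**The function gap.** Let $v=v^{(T)}$. Define $\hat F$ by replacing each $\ell_i(w)$ in $F$ with

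$$\ell_i(v)+\langle\nabla\ell_i(v),w-v\rangle+\frac L2\|w-v\|^2.$$

Then $F\leqslant\hat F\leqslant F+\frac L2\|\cdot-v\|^2$. The minimizer $\hat w$ of $\hat F$ thus satisfies $F(\hat w)\leqslant F(w^*)+\frac L2\|v-w^*\|^2$. $\square$

## A.5 Proof of Theorem 2

We use Nesterov's chain, with flat links as in Woodworth & Srebro (2016) and random owners as in Carmon et al. (2021). The flat zone grows with the norm of the query, in the spirit of Carmon et al. (2020).

Replacing $(\ell_i,g)$ by $(c^2\ell_i(\cdot/c),c^2g(\cdot/c))$ preserves $\mu$ and $L$ and gives a rescaled copy of the problem with shift cost $\nu/c^2$. We may therefore take $\nu$ as small as needed.

**The instances.** Let $w=(x,y)\in\mathbb R^M\times\mathbb R^n$. Draw distinct coordinates $J_1,\dots,J_K\in[M]$ uniformly. Independently, draw owners $I_1,\dots,I_K$ i.i.d. uniformly from $[n]$. Put $t_j(x)=x_{J_{j-1}}-x_{J_j}$, with the convention $x_{J_0}=1$, and put $r(x)=\sqrt{1+\|x\|^2}$. For small $\gamma>0$ define

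$$E_i(x)=\frac L{16}\sum_{j:I_j=i}\big(|t_j(x)|-\gamma r(x)\big)_+^2,$$

$$\ell_i(w)=\mu\|w\|^2+E_i(x)-\frac{y_i}\gamma,\qquad g(w)=\frac{\theta_K}\gamma\|y\|_1.$$

We call the $j$-th summand link $j$. We have $\|\nabla r\|\leqslant1$, $0\preceq\nabla^2r\preceq I/r$, $|t_j|\leqslant2r$ and $\sum_j\nabla t_j\nabla t_j^\top\preceq4I$. The gradient of $E_i$ is locally Lipschitz, and almost everywhere

$$-\frac{\gamma KL}4I\preceq\nabla^2E_i\preceq\frac L8(2+\gamma\sqrt K)^2I.$$

For small $\gamma$ and $\kappa\geqslant6$, each $\ell_i$ is therefore $\mu$-strongly convex and $L$-smooth.

**The minimizer.** Let $F_0(w)=\mu\|w\|^2+\frac{\theta_KL}{16}\sum_jt_j(x)^2$ and $\omega=2\operatorname{arsinh}(2/\sqrt{\theta_K\kappa})$. The minimizer $w^\circ$ of $F_0$ is supported on the coordinates $J_j$. Its entries $a_j$ solve $a_{j-1}+a_{j+1}=2a_j\cosh\omega$, with $a_0=1$ and $a_{K+1}=a_K$. Hence

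$$a_j=\frac{\cosh((K+\frac12-j)\omega)}{\cosh((K+\frac12)\omega)},\qquad a_1\geqslant\cdots\geqslant a_K\geqslant e^{-(K-1)\omega}a_1.$$

Choose a set of $\min\{K,n\}$ indices containing all owners. Spread the largest $\min\{K,n\}$ entries of $\sigma$ evenly on this set, and the other entries evenly on its complement. The resulting vector lies in $\mathcal P(\sigma)$, is at most $\theta_K$ everywhere, and equals $\theta_K$ on the owners. Using it in (1) gives

$$F(w)\geqslant\mu\|w\|^2+\theta_K\sum_iE_i(x)-\nu\max_{\mathcal P(\sigma)}D.\tag{11}$$

Conversely, evaluating $F$ at $x=x^\circ$ and $y_i=\gamma E_i(x^\circ)$ gives $F(w^*)\leqslant F_0(w^\circ)+\mathcal O(\gamma^2)$. Here and below the constants do not depend on $M$ or on the random choices.

By (11), $w^*$ is bounded. On bounded sets, the right side of (11) is at least $F_0-\mathcal O(\gamma+\nu)$. Thus $\mu\|w^*-w^\circ\|^2\leqslant F_0(w^*)-F_0(w^\circ)=\mathcal O(\gamma+\nu)$.

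Set $R=2\sqrt Ka_1$, and fix $\gamma$ and $\nu$ so small that

$$\|w^*-w^\circ\|\leqslant a_K/4,\qquad\tfrac\gamma2\sqrt{1+4R^2}\leqslant a_K/4.\tag{12}$$

In particular $\|w^*\|\leqslant R$.

**What the queries reveal.** Fix the random seed of the algorithm, and let $T\leqslant nK/16$ be its query budget. Call coordinate $l$ *large* in $x$ if $|x_l|>\gamma r(x)/2$. Any $x$ has fewer than $4/\gamma^2$ large coordinates. For $j\geqslant2$, link $j$ and its gradient vanish unless $J_{j-1}$ or $J_j$ is large.

Consider a modified oracle with a counter $k$, initially $0$. On a query to sample $i$, it first increments $k$ if $k<K$ and $i=I_{k+1}$. It then answers using only links $1,\dots,k$. Call a query, or the output, *lucky* if one of $J_{k+1},\dots,J_K$ is large in it, where $k$ is the counter just beforehand. Until a lucky query occurs, the modified oracle and the true oracle agree.

Under the modified oracle, $J_{k+1},\dots,J_K$ are conditionally uniform among the unused coordinates. So the probability of any lucky query or output is at most $4K(T+1)/(\gamma^2(M-K))$. Choose $M$ to make this at most $1/8$.

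When the counter reaches $k$, the owner $I_{k+1}$ is still uniform. Until that sample is queried, the answers do not depend on it. Hence the next increment comes within $n/4$ queries with probability at most $1/4$.

Let $k_0=\lceil K/2\rceil$. To reach $k_0$ within $T\leqslant nk_0/8$ queries, more than half of the first $k_0$ increments must be this fast. By Markov's inequality, this has probability at most $1/2$.

So with probability at least $3/8$, the two runs agree and more than $K/2$ of the coordinates $J_j$ are not large in the output. If $\|\hat w\|>2R$, the error exceeds $R$. Otherwise, (12) shows that each of these coordinates has error at least $a_K/2$. In both cases,

$$\|\hat w-w^*\|^2\geqslant\frac{Ka_K^2}8\geqslant\frac{R^2}{32}e^{-2(K-1)\omega}.$$

Since $3/256>1/100$, averaging over the seed and the instances proves the theorem. $\square$

## A.6 Proofs of the Corollaries and of Table 2

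**Corollary 1.** By Cauchy–Schwarz, $\sum_i1/\sigma_i\geqslant n^2$. The hypothesis therefore implies $n\sigma_n=\mathcal O(1)$, and (2) gives $N=\mathcal O(n+\sqrt{n\kappa})$.

For the lower bound, let $H=\ln(R^2/\varepsilon)\geqslant10$ and

$$K=1+\Big\lfloor\frac{H}{8\operatorname{arsinh}(2\sqrt{n/\kappa})}\Big\rfloor.$$

Since $\theta_K\geqslant1/n$, the error in Theorem 2 is at least $R^2e^{-H/2}/100>\varepsilon$. So more than $nK/16$ queries are needed. This is $\Omega(\sqrt{n\kappa}\,H)$ for $\kappa\geqslant n$, and $\Omega(nH/\ln(2+n/\kappa))$ for $\kappa<n$. $\square$

**Corollary 2.** Let $(w^*,q^*)$ be a saddle point of (1), and put $l=\ell(w^*)$. Suppose $q_i^*>q_j^*$. Moving a little weight from $i$ to $j$ stays in $\mathcal P(\sigma)$, so optimality gives $2\nu n(q_i^*-q_j^*)\leqslant l_i-l_j$. Hence, for all $i$ and $j$,

$$q_i^*-q_j^*\leqslant\frac{l_i-\min_kl_k}{2\nu n}.$$

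Averaging over $i$ gives $q_j^*\geqslant1/(2n)$. Thus $(w^*,q^*)$ remains a saddle point over $\mathcal Q$. On $\mathcal Q$ we have $\varphi(q_i)\leqslant2n\theta+\sqrt{\theta\kappa}$, so the stated $N$ satisfies (4). $\square$

**Table 2.** For the ESRM, $\sigma_i\propto e^{\varsigma i/n}$, so $\sigma_n/\sigma_i\leqslant e^\varsigma$. For CVaR, $\sigma_n\leqslant1/(pn)$. The mixture satisfies the same bound, and also $\sigma_i\geqslant\lambda/n$.

For the extremile, $n^b\sigma_i=i^b-(i-1)^b$ lies between $i^{b-1}$ and $b\,i^{b-1}$. Hence $n\sigma_n\leqslant b$, and the sum in (2) is at most

$$b\sum_i\min\{(n/i)^{b-1},\sqrt\kappa\}\leqslant bn\int_0^1\min\{t^{1-b},\sqrt\kappa\}\,dt.$$

The integral is $\mathcal O(1)$ for $b<2$, equals $1+\frac12\ln\kappa$ for $b=2$, and is $\mathcal O(\kappa^{(b-2)/(2b-2)})$ for $b>2$. For $b=2$, the sum in (2) is also at most $2n(1+\ln n)$. $\square$
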